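# The Price of Support Separation: Optimal Mismatch and Recovery Thresholds for Manifold Communities under Strong Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Two curved communities can share a center and still have supports at a positive distance $\Delta$. Wang and Ding recover such communities under strong noise when $\Delta/\sigma$ exceeds a bound that grows with the signal dimension, and they leave the necessity of that condition open. We study this question for two connected manifolds covered by about $N^\gamma$ balls of radius $\Delta$, where $0<\gamma<1$ and $\Delta^2=a\sigma^2\log N$. The noise is Gaussian, and the signal dimension is superlogarithmic and subpolynomial in $N$.

For $a>8\gamma$, we determine the exact exponent of the minimax fraction of misclassified observations. It equals the error exponent of $N^\gamma$ orthogonal signals in a Gaussian channel. In particular, the sharp threshold for exact recovery is $a=8(1+\gamma)$. If the clean law is known, the same exponent holds down to a sharp threshold at $a=4\gamma$. Clustering can be strictly harder. For $\gamma>1/2$, one part of a manifold can hide the connections of another, and no estimator beats random guessing when $a<2(\sqrt\gamma+\sqrt{2\gamma-1})^2$. This bound meets $8\gamma$ as $\gamma\to1$.

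## 1 Introduction

Clustering theory usually measures the difficulty of a problem by the distance between cluster centers. That distance says nothing about concentric or interlaced groups, for which the natural quantity is the distance $\Delta$ between the supports. Wang and Ding [1] study this separation in the model

$$x_i=s_i+z_i\in\mathbb R^p,\qquad i\in[N].\tag{1}$$

The clean signals $s_i$ lie on disjoint connected $d$-dimensional manifolds in an unknown $m$-dimensional subspace, and the noise may carry far more energy than the signals. We take $z_i\sim\mathcal N(0,\sigma^2I_p)$.

Their algorithm denoises the pairwise distances and then clusters a radius graph. When the subspace can be estimated accurately, both its weak and its strong consistency are proved under

$$\Delta/\sigma\gg(\log\log N)^2\sqrt{m+\log N}.\tag{2}$$

Debiasing can at best replace $m$ by $\sqrt{m\log N}$. Their lower bound concerns distance estimation, and its hard laws are sampled too sparsely to satisfy the hypotheses of the recovery theorems. The necessity of the separation-to-noise condition is left open in [1, Section 4.2].

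In this paper, we show how far (2) can be improved when $\log N\ll m\le N^{o(1)}$. The answer does not involve $m$. It involves the number $N^\gamma$ of balls of radius $\Delta$ needed to cover the manifolds. Write $\Delta^2=a\sigma^2\log N$, and define

$$I(a,\gamma)=\begin{cases}0,&a\le4\gamma,\\ (\sqrt a/2-\sqrt\gamma)^2,&4\gamma\le a\le16\gamma,\\ a/8-\gamma,&a\ge16\gamma,\end{cases}\qquad a_*(\gamma)=\max\Bigl\{4\gamma,\ 2\bigl(\sqrt\gamma+\sqrt{(2\gamma-1)_+}\bigr)^2\Bigr\}.\tag{3}$$

The table gives the best worst-case fraction of misclassified observations.

| Separation | Clean law known | Clean law unknown |
|---|---|---|
| $a<4\gamma$ | $1/2-o(1)$ | $1/2-o(1)$ |
| $4\gamma<a<a_*(\gamma)$ | $N^{-I+o(1)}$ | $1/2-o(1)$ |
| $a_*(\gamma)\le a\le8\gamma$ | $N^{-I+o(1)}$ | not determined here |
| $a>8\gamma$ | $N^{-I+o(1)}$ | $N^{-I+o(1)}$ |

In both columns, exact recovery is possible for $a>8(1+\gamma)$ and impossible for $a<8(1+\gamma)$. Thus the dimension term and the slack in (2) can be removed. The term $\sqrt{\log N}$ is needed even to beat random guessing, although there are only two communities.

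### 1.1 Overview of our methodology

Our estimator has three steps. The first projects the data onto an estimated signal subspace. The second approximates the supports by a finite set of centers, using a $K$-means criterion with a packing constraint. The third links nearby centers and labels each held-out observation by its nearest center.

The second step is the main difficulty. A single missed stretch can disconnect a manifold, so the centers must be accurate everywhere, although each observation lies at distance about $\sigma\sqrt m\gg\Delta$ from its signal. We refit the centers on a bounded number of fresh blocks, with a growing penalty on changes. A bound on the number of defects then falls by a power of $N$ in each round, until none remain.

The lower bounds use a *cage* of parallel wires, placed in nearly orthogonal directions around an axis. Dividing the wires between the communities gives the exponent $I$. Using them to hide which end of the axis is attached to the cage gives $a_*(\gamma)$.

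### 1.2 Related literature

We first review separation by centers, then separation by supports, and then the sources of our tools.

For a fixed number of Gaussian components in moderate dimension, the optimal mismatch is $\exp\{-(1+o(1))\Delta^2/(8\sigma^2)\}$, and exact recovery begins at $\Delta^2=8\sigma^2\log N$ [2, 3, 4]. With $K$ components, a separation of order $\sigma\sqrt{\log K}$ becomes relevant [5, 6, 7]. Recent guarantees for growing $K$ are in [8]. In these models every component is a separate cluster, so there is no connectivity to learn.

For communities separated by their supports, near-optimal conditions are known when the observations lie on or close to the manifolds [9]; see also [10]. Local averaging reduces Gaussian noise around a smooth manifold, with an error that grows with the ambient dimension [11]. Distances can also be denoised from noisy pairwise measurements [12]. The work closest to ours is [1]. To our knowledge, neither the optimal mismatch exponent nor a gap between classification and clustering was known for its model.

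The function $I$ is the classical exponent of orthogonal signaling [13, Section 8.2]. We connect it to manifolds through the fact that moving codewords apart cannot increase the decoding error. This fact is not new. It follows from the continuous Kneser–Poulsen theorem [14], and we include a short proof by Kahane's interpolation [15]. Our refitting scheme combines Ekeland's variational principle [16] with iterative localization on fresh samples [17]. Counting close pairs with a positive definite kernel is a standard device for codes [18]. The idea of turning a simpler hard law into a smooth curve comes from [1, Appendix A.3].

### 1.3 Notation

We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\phi$ for the standard Gaussian density, and $\triangle$ for symmetric difference. An event holds *with overwhelming probability* if it fails with probability $O(N^{-\nu})$ for every fixed $\nu$. The constants $c,C>0$ may change between occurrences and may depend on the fixed parameters of Section 3.1. All asymptotic statements are uniform over the class defined there.

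### 1.4 Organization

Section 2 describes the estimator, and Section 3 states the guarantees and lower bounds. Appendices A–C contain the proofs. Appendix D collects two Gaussian lemmas.

## 2 Methodology

The estimator uses the parameters of the class in Section 3.1, including its length scale $L=\Delta N^{\gamma/d}$. We rescale so that $\sigma=1$ and set

$$w=L^{-d},\quad M=\lceil m\log^{d+2}N\rceil,\quad \tau=(\log M\log N)^{1/4},\quad R=\Delta-10\tau,\quad T=\Bigl\lceil\frac4{1-\gamma}\Bigr\rceil+2.$$

Here $w$ is the order of the mass of a unit ball, and $\tau$ is the resolution of the support estimate.

### 2.1 Projection

**Data splitting.** We divide the sample into three folds $F_1,F_2,F_3$ of nearly equal size. One classifier is trained on $F_1$ and another on $F_2$. Each training fold is divided into nearly equal blocks $B_0,\dots,B_T$.

**Signal coordinates.** Let $\widehat J$ contain the leading $m$ left singular vectors of the data in $B_0$. This classifier uses $\widehat J^{\mathsf T}x\in\mathbb R^m$ in place of every other observation $x$.

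### 2.2 Estimation of the supports

**Admissible centers.** Let $\mathcal G=m^{-1/2}\mathbb Z^m\cap\mathbb B(0,N^3)$. A set $V\subseteq\mathcal G$ is *admissible* if

$$|V|\le M^4/w,\qquad |V\cap\mathbb B(v,R)|\le M^4\quad\text{for all }v\in V.\tag{4}$$

Its loss is $f_V(x)=\min\{\operatorname{dist}(x,V)^2,M\}$, with $f_\emptyset=M$.

**Refitting.** Start from $V_0=\emptyset$. For $t=1,\dots,T$, let $V_t$ be an admissible minimizer of

$$\frac1{w|B_t|}\sum_{i\in B_t}f_V(x_i)+|V|+\frac t{8T}\,|V\triangle V_{t-1}|.\tag{5}$$

### 2.3 Labeling

Join two points of $V_T$ when their distance is at most $\Delta/2$. If this graph has two components, call them $+1$ and $-1$, and classify a point by the component of its nearest center. Otherwise, use a constant classifier.

> **Algorithm 1 (Clustering by refitted centers).**
> 1. On each of $F_1$ and $F_2$, fit the projection and compute $V_1,\dots,V_T$ by (5).
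> 2. Link the centers to obtain classifiers $g_1$ and $g_2$.
> 3. Replace $g_2$ by $-g_2$ if they disagree on more than half of $F_3$.
> 4. Label $F_2\cup F_3$ by $g_1$, and label $F_1$ by $g_2$.

The minimization in (5) is an exhaustive search. We make no claim of polynomial running time.

## 3 Recovery guarantees and lower bounds

### 3.1 Setting and assumptions

Fix $d\ge1$, $\gamma\in(0,1)$, $a>0$, and a constant $C_*$ that is sufficiently large in terms of $d$. Let

$$\Delta=\sigma\sqrt{a\log N},\qquad L=\Delta N^{\gamma/d},\qquad \log N\ll m\le N^{o(1)},\qquad m\le p\le N^{1+o(1)}.$$

The labeled signals $(y_i,s_i)$, with $y_i\in\{\pm1\}$, are i.i.d. with law $P$ and independent of the noise.

**Assumption 1 (Regular communities).** Each label has probability at least $1/4$. The conditional laws $P_\pm$ are supported on compact connected $d$-dimensional $C^2$ submanifolds, possibly with boundary, at distance $\Delta_P\ge\Delta$. For every support point $s$ of $P_b$ and every $0<r\le\Delta_P$,

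$$C_*^{-1}(r/L)^d\le P_b(\mathbb B(s,r))\le C_*(r/L)^d.$$

**Assumption 2 (Signal covariance).** The signals are centered and lie in an $m$-dimensional subspace. The extreme eigenvalues of their covariance on that subspace satisfy

$$\theta_{\max}\le C_*\theta_{\min},\qquad \|s_i\|^2\le C_*m\theta_{\min}\ \text{ a.s.},\qquad \theta_{\min}\ge\sigma^2(1+p/N)\log^2N.$$

Let $\mathcal P_N$ be the class of these laws. Assumption 1 is the regular-core assumption of the weak-consistency theorem in [1, Section 4.3], with no exceptional mass. Assumption 2 implies the denoising hypotheses of [1], and $\gamma<1$ implies its sampling condition. The only hypothesis we drop is therefore the separation-to-noise condition. The class allows strong noise: for $p=N$, our hard laws have signal-to-noise ratio $N^{-1+o(1)}$.

**Error measure.** The mismatch ratio and the two risks are

$$\eta_N=\frac1N\min_{b=\pm1}\sum_i\mathbf 1\{\widehat y_i\ne by_i\},\qquad \mathcal R_N=\inf_{\widehat y}\sup_{P\in\mathcal P_N}\mathbb E\eta_N,\qquad \mathcal R_N^{\rm or}=\sup_{P\in\mathcal P_N}\inf_{\widehat y}\mathbb E\eta_N.$$

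The oracle risk $\mathcal R_N^{\rm or}$ lets the estimator know $P$. Thus $\mathcal R_N^{\rm or}\le\mathcal R_N\le1/2$.

### 3.2 Recovery with a known law

We first identify the benchmark. Proofs are in Appendix A.

**Theorem 1 (Oracle mismatch).** The following hold.

(a) $\mathcal R_N^{\rm or}=N^{-I(a,\gamma)+o(1)}$.

(b) If $a<4\gamma$, then $\mathcal R_N^{\rm or}\to1/2$.

(c) If $a<8(1+\gamma)$, there are laws in $\mathcal P_N$ under which $\mathbb P\{\eta_N=0\}\to0$ for every estimator, even one that knows the law.

### 3.3 Recovery with an unknown law

Above $8\gamma$, the supports can be learned well enough to attain the benchmark. Proofs are in Appendix B.

**Theorem 2 (Minimax mismatch and exact recovery).** Suppose $a>8\gamma$.

(a) With overwhelming probability, $V_T$ is within Hausdorff distance $4\tau=o(\Delta)$ of the projected clean support.

(b) Algorithm 1 satisfies $\mathbb E\eta_N\le N^{-I(a,\gamma)+o(1)}$ on $\mathcal P_N$. Hence $\mathcal R_N=N^{-I(a,\gamma)+o(1)}$.

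(c) If $a>8(1+\gamma)$, it recovers every label with probability tending to one.

Together with Theorem 1(c), this places the exact recovery threshold at

$$\Delta^2=8\sigma^2\bigl\{\log N+d\log(L/\Delta)\bigr\}.$$

### 3.4 Failure of clustering above the oracle threshold

The restriction on $a$ in Theorem 2 cannot be dropped. The proof is in Appendix C.

**Theorem 3 (Hidden connections).** If $a<a_*(\gamma)$, then $\mathcal R_N\to1/2$.

We have $a_*(\gamma)>4\gamma$ exactly when $\gamma>1/(2\sqrt2-1)\approx0.547$. For $4\gamma<a<a_*(\gamma)$, every law in the class then has polynomially small Bayes error, and every ball of radius $\Delta$ around a support point holds polynomially many signals. Even so, clustering cannot beat random guessing in the worst case.

For example, take $\gamma=0.9$. Classification becomes possible at $a=3.6$. Clustering remains impossible up to $a=6.79$, is consistent above $a=7.2$, and is exact above $a=15.2$.

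**Remark 1 (What remains open).** We do not determine the threshold for consistent clustering within $[a_*(\gamma),8\gamma]$. The ratio of these endpoints is at most two and tends to one as $\gamma\to1$. Our constants also refer to Assumption 1. The strong-consistency theorem of [1] adds a shell condition, which controls masses up to radius $3\Delta/2$, and the constants for that smaller class may differ.

## References

1. H.-X. Wang and X. Ding. Revealing geometry under strong noise: spectral embeddings and clustering via random geometric graphs. arXiv:2611.31047, 2026.
2. M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.
3. X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory*, 2021.
4. M. Löffler, A. Y. Zhang, and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.*, 2021.
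5. J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory*, 2018.
6. O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.
7. B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. *COLT*, 2024.
8. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.
9. E. Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Trans. Inform. Theory*, 2011.
10. S. Kinger, L. Dyballa, and S. W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.
11. Y. Shen, S. Wang, A. Lamy, M. Avagyan, and J. Wright. Local averaging accurately distills manifold structure from noisy data. arXiv:2506.18761, 2025.
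12. H. Huang, P. Jiradilok, and E. Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.
13. R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
14. B. Csikós. On the volume of the union of balls. *Discrete Comput. Geom.*, 1998.
15. J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec*, 1985.
16. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
17. V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.
18. P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.
19. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
20. D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 1962.

## Appendix A. Proofs in Section 3.2

In all proofs, $\sigma=1$ and $N$ is sufficiently large. We repeatedly use

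$$w=N^{-\gamma+o(1)},\qquad M=N^{o(1)},\qquad \log M\ll\tau^2\ll\log N,\qquad \log|\mathcal G|\le M.\tag{6}$$

In particular, $M^Ce^{-c\tau^2}\to0$ for all fixed $c,C>0$. We write $\pi(n,D)$ for the error probability of nearest-point decoding among $n$ points at mutual distance $D$, under standard Gaussian noise. Its properties are in Appendix D.

### A.1 The upper bound in Theorem 1

**Idea of the proof.** A fine net of the supports splits into few well-separated codes. Each pair of codes from different communities is at least as easy to decode as a regular simplex. We state the argument for estimated centers as well, since Appendix B needs it.

**Lemma A.1 (Projection and net).** With overwhelming probability, the projection of Section 2.1 multiplies every clean distance by a factor in $[1-C/\log^2N,1]$. Fix such a projection, or the exact one. Then there are a set $\mathcal N\subseteq\mathcal G$ and a partition of the projected support into cells $C_u\subseteq\mathbb B(u,3)$, $u\in\mathcal N$, such that

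$$P(C_u)\asymp w,\qquad|\mathcal N\cap\mathbb B(u,\Delta-5)|\le M/2.\tag{7}$$

*Proof.* Write the data matrix of $B_0$ as $S+Z$. The matrix Chernoff bound [19, Theorem 1.1] and Assumption 2 show that the $m$-th singular value of $S$ is at least $c\sqrt{N\theta_{\min}}$, except with probability $me^{-cN/m}$. Also, $\|Z\|\le C\sqrt{N+p}$ except with probability $e^{-N}$.

Let $\Pi=I-\widehat J\widehat J^{\mathsf T}$. Since $S$ has rank $m$, we have $\|\Pi(S+Z)\|\le\|Z\|$, and so $\|\Pi S\|\le2\|Z\|$. Thus $\Pi$ has norm at most $C/\log N$ on the signal subspace. This proves the first claim.

A projected ball of radius $r\le\Delta-1$ around a support point now meets one community and has mass of order $wr^d$. Take a maximal $2$-separated subset of the support and its Voronoi cells. Round each representative to $m^{-1/2}\mathbb Z^m$, which moves it by at most $1/2$. The cells have mass of order $w$, and at most $C\Delta^d\le M/2$ of them fit in a ball of radius $\Delta-1$ around a support point. This gives (7).

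It remains to check that the representatives lie in $\mathcal G$. Each connected community has diameter $O(1/w)\le N$. A direction orthogonal to the difference of the community means has variance at most $N^2$, so $\theta_{\min}\le N^2$. Assumption 2 then gives $\|s_i\|\le N^2$. ∎

From now on, a fresh observation is $x=s+z\in\mathbb R^m$, with $z$ standard Gaussian.

**Defects.** An admissible set $V$ can have three kinds of defects.

- A net point is *uncovered* if its distance from $V$ exceeds $\tau$. These points form $U$. For every other net point $u$, fix $v_u\in V\cap\mathbb B(u,\tau)$.
- A center is *stray* if its distance from $\mathcal N$ exceeds $3\tau$. These centers form $A$.
- Assign each center in $V\setminus(A\cup\mathcal N)$ to its nearest net point, with a fixed rule for ties. A net point is *overfull* if it receives more than $M^3$ centers. The centers assigned to overfull points form $O$.

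Put $\operatorname{def}(V)=|U|+|A|+|O|$.

**Lemma A.2 (Nearest-center rule).** Let $V$ be admissible with $\operatorname{def}(V)=0$. Up to a global sign, its classifier from Section 2.3 mislabels a fresh observation with probability at most $N^{-I(a,\gamma)+o(1)}$.

*Proof.* The Hausdorff distance between $V$ and the support is at most $4\tau$. Since each community is connected, the linking graph has one component near each community. The two components are more than $R$ apart.

By (4), greedy coloring divides each component into at most $M^4$ classes, each $R$-separated. The union of two classes from different components is also $R$-separated.

Let $E_v$ be the set of points that are at least as close to some center of the other component as to $v$. If $v+z\in E_v$, then, apart from ties, decoding fails in one of these unions. With $n_1=\lfloor M^4/w\rfloor$, Lemmas D.1 and D.2 give

$$\sum_{v\in V}\mathbb P\{v+z\in E_v\}\le M^8n_1\pi(n_1,R)\le w^{-1}N^{-I+o(1)}.\tag{8}$$

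For $s\in C_u$, a wrong label implies $s+z\in E_{v_u}$. We have $\|s-v_u\|\le2\tau$. For fixed $\nu$, the density ratio $\phi(x-s)/\phi(x-v_u)$ at $x=s+z$ is therefore at most $\exp(2\tau^2+2\tau\sqrt{2\nu\log N})=N^{o(1)}$, except with probability $N^{-\nu}$. Hence

$$\mathbb P\{s+z\in E_{v_u}\}\le N^{o(1)}\,\mathbb P\{v_u+z\in E_{v_u}\}+N^{-\nu}.$$

By (7), each center serves as $v_u$ for at most $M$ cells, each of mass $O(w)$. Integrate over $s$, apply (8), and choose $\nu>I$. ∎

The net $\mathcal N$ is admissible and has no defects. An oracle can use it with the exact projection, which proves the upper bound in Theorem 1(a).

### A.2 Construction of the hard laws

We build two kinds of polygonal skeleton and then smooth them. Set $d'=d$ if $d\ge2$, and $d'=0$ if $d=1$. Write $\mathbb R^m=\mathbb R\times\mathbb R^q\times\mathbb R^{d'}$. The skeletons lie in the first two factors, with axial coordinate $t$. Put

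$$\ell^2=(1+p/N)\log^3N,\qquad n=2\Bigl\lceil\frac{L^d}{m\ell^d}\Bigr\rceil=N^{\gamma+o(1)},\qquad\varepsilon=3\sqrt{\frac{\log N}q}=o(1).$$

Note that $\Delta\ll\ell\le N^{o(1)}$. Choose unit vectors $v_1,\dots,v_n\in\mathbb R^q$ with $|\langle v_j,v_k\rangle|\le\varepsilon$ for $j\ne k$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

**Cages.** A cage of radius $h$ consists of the *wires* $[-\ell,\ell]\times\{hv_j\}$, $j\in[n]$. An *elbow* joins wires $j$ and $k$ in the hyperplane $t=0$, along the two segments from $hv_j$ to $h(v_j+v_k)$ to $hv_k$.

- **Design I.** Take $h=(1+5\varepsilon)\Delta/\sqrt2$. Give half of the wires the sign $+$ and half the sign $-$, in a way chosen in Appendix A.3. Chain the wires of each sign by elbows. Prolong one wire of each sign $b$ to the *terminal* at $t=2b\ell$.
- **Design II.** Take $h=(1+5\varepsilon)\Delta$, and chain all wires by elbows. Add a *spoke* from $(0,0)$ to $(0,hv_1)$. Add the two *stubs* $\{\ell\le|t|\le2\ell\}\times\{0\}$, whose outer ends are the terminals. Finally, for a sign $\omega$, add the *bridge* from $(0,0)$ to $(\omega\ell,0)$.

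**Assembly.** Place a translate of the cage at each of the $2q$ *sites*

$$\ell\sqrt q\,e_1,\ \dots,\ \ell\sqrt q\,e_q,\ -\ell\sqrt q\,e_1,\ \dots,\ -\ell\sqrt q\,e_q\in\mathbb R^q.$$

In Design II, site $k$ has its own sign $\omega_k$. Join the terminals at $t=2\ell$ by a polygonal *backbone*, in the order listed, and do the same at $t=-2\ell$. From the midpoint of the first edge of one backbone, draw a segment toward the nearest point of the other, stopping at distance $(1+\varepsilon)\Delta$.

The skeleton has two connected components, which we label by the signs of their backbones. In Design II, cage $k$ belongs to community $\omega_k$.

The *skeleton law* is normalized length on the skeleton. For $d\ge2$, we multiply it by the uniform law on the sphere of radius $\ell$ in $\mathbb R^{d'}$. We center the law and embed it in $\mathbb R^p$. The translation is needed only to satisfy Assumption 2. In Design II, its dependence on the signs is handled in Appendix C.

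**Lemma A.3 (The hard laws belong to the model).** Consider Design I, or Design II with at least a third of the sites of each sign. There is a law in $\mathcal P_N$ whose $N$ labeled observations are within total variation $e^{-N}$ of those of the skeleton law.

*Proof. Step 1: geometry.* For any combination of at most four of the vectors,

$$\Bigl\|\sum_j\alpha_jv_j\Bigr\|^2\ge(1-3\varepsilon)\sum_j\alpha_j^2.$$

Every point of a wire or elbow has a coefficient equal to $h$. Two such points that involve disjoint indices are therefore at distance at least $h\sqrt{2(1-3\varepsilon)}\ge(1+3\varepsilon)\Delta$. In Design II, the axis is at distance at least $h\sqrt{1-3\varepsilon}\ge(1+3\varepsilon)\Delta$ from every wire and elbow. The same holds between the spoke and every wire or elbow that does not involve index $1$.

Each index occurs in a bounded number of edges of a cage. Different cages are much farther apart than $\Delta$, and so are nonadjacent backbone edges. The backbones are at distance at least $\ell$ from the region $|t|\le\ell$. Consequently, the two components are at distance exactly $(1+\varepsilon)\Delta$. Moreover, a ball of radius $(1+2\varepsilon)\Delta$ centered on the skeleton meets a number of edges bounded by an absolute constant.

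*Step 2: smoothing.* Traverse each component by a path that uses every edge twice. Treat repeated visits as distinct vertices, and perturb the vertices into general position. In dimension at least three, this gives a simple polygonal arc. Round its corners by small smooth planar convex arcs.

As the perturbations vanish, normalized length on these curves converges weakly to that on the skeleton. After convolution with the noise, the convergence holds in total variation. We can thus achieve the required accuracy while keeping the separation strictly between $\Delta$ and $(1+3\varepsilon/2)\Delta$.

*Step 3: ball masses.* A segment or planar convex arc has length at most $2\pi r$ inside a ball of radius $r$. By Step 1, for $r\le\Delta_P$, each curve has length between $r$ and $Cr$ in the ball of radius $r$ around any of its points. Each curve has total length of order $mn\ell$ and carries at least a quarter of the mass. After multiplication by the sphere, the ball masses are of order

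$$\frac r{mn\ell}\Bigl(\frac r\ell\Bigr)^{d-1}\asymp\Bigl(\frac rL\Bigr)^d.$$

The constants depend only on $d$.

*Step 4: covariance.* The elbows carry a fraction $O(\Delta/\ell)$ of the mass. All other parts except the wires carry a fraction $N^{-\gamma+o(1)}$. Hence the signal is within $o(\ell)$ in $L^2$ of a vector with three independent parts: a uniform point of $[-\ell,\ell]$, a uniform site, and the sphere coordinate. Its covariance is

$$\ell^2\operatorname{diag}(1/3,\ I_q,\ I_{d'}/d)+o(\ell^2)$$

in operator norm. Its norm is at most $C\ell\sqrt m$. This verifies Assumption 2. ∎

### A.3 The lower bounds in Theorem 1

*Proof.* By Lemma A.3, it suffices to treat the skeleton law of Design I.

*Step 1: one observation.* With probability $1-o(1)$, the signal lies on a wire. Reveal this event, the site, and the axial and sphere coordinates. What remains is to find the sign $b_j$ of a uniform index $j$ from $hv_j+z$.

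The points $hv_j$ have mutual distances at most $(1+C\varepsilon)\Delta$. By Lemma D.1, their decoding error $p_e$ is at least $\pi(n,(1+C\varepsilon)\Delta)$.

Let $p_j(x)$ be the posterior probability of $j$. For uniformly random balanced signs, distinct $b_j$ are negatively correlated. Thus

$$\mathbb E_b\Bigl(\sum_jb_jp_j\Bigr)^2\le\sum_jp_j^2\le\max_jp_j.$$

The posterior error for the sign is $(1-|\sum_jb_jp_j|)/2$, and $\mathbb E\max_jp_j=1-p_e$. By Jensen's inequality, some balanced choice of signs gives a Bayes error

$$\bar e\ge(1-o(1))\,\frac{1-\sqrt{1-p_e}}2.$$

Fix this choice. Lemma D.2 gives $\bar e\ge N^{-I-o(1)}$, and $\bar e\to1/2$ if $a<4\gamma$.

*Step 2: all observations.* Given the data, the labels are independent. Let $e_i$ be the smaller posterior probability of $y_i$, so that $\mathbb Ee_i=\bar e$. Let $H$ count the disagreements between $\widehat y$ and $y$.

For $i<j$, exactly one of the two labels disagrees with conditional probability at least $e_i$. Since $\eta_N\ge H(N-H)/N^2$, we obtain $\mathbb E\eta_N\ge\bar e/4$. This completes (a).

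Next, $\eta_N=1/2-|H/N-1/2|$, and conditional independence gives $\mathbb E|H/N-1/2|\le1/2-\bar e+N^{-1/2}$. This proves (b).

Finally, $\mathbb P\{\eta_N=0\}\le2\,\mathbb E\prod_i(1-e_i)=2(1-\bar e)^N$. If $a<8(1+\gamma)$, then $I<1$ and this bound tends to zero. This proves (c). ∎

## Appendix B. Proofs in Section 3.3

Assume $a>8\gamma$, and condition on a projection as in Lemma A.1. Define the population criterion

$$G(V)=w^{-1}\mathbb Ef_V(x)+|V|.$$

**Idea of the proof.** Repairing the defects of $V$ lowers $G$ by a constant per defect (Lemma B.2). The sampling error of a change in $G$ is a small multiple of the number of changed centers and defects (Lemma B.3). The growing penalty in (5) turns these two facts into a contraction.

### B.1 Repairing the defects

**Lemma B.1 (Reach of one center).** Let $V$ be admissible. For $v\in V$ and a covered net point $u$, put

$$p(u,v)=\mathbb P\{\|x-v\|\le\|x-v_u\|\mid s\in C_u\}.$$

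Then

$$\sum_{u\notin U}p(u,v)\le2M^5,\qquad\sum_{u\notin U:\ \|u-v\|>3\tau}p(u,v)\le M^{-2}.$$

*Proof.* When $s$ is closer to $v_u$ than to $v$, its distance from their bisector is at least $(\|s-v\|-\|s-v_u\|)/2$. Therefore

$$p(u,v)\le\exp\{-(\|u-v\|-\tau-6)_+^2/8\}.$$

If $\|u-v\|\le R-\tau$, then $v_u\in\mathbb B(v,R)$. By (4) and (7), at most $M^5$ covered net points satisfy this. Each of them with $\|u-v\|>3\tau$ contributes at most $e^{-\tau^2/8}$. All the more distant net points together contribute at most $N^{\gamma-a/8+o(1)}$. Both claims follow from (6). ∎

**Lemma B.2 (Repair).** For every admissible $V$, there is an admissible $V^*$ such that

$$\operatorname{def}(V^*)=0,\qquad|V\triangle V^*|\le2\operatorname{def}(V),\qquad G(V)-G(V^*)\ge\tfrac12\operatorname{def}(V).$$

*Proof. Step 1: the repaired set.* Let $S=A\cup O$. Let $U'$ consist of the net points within $6\tau$ of an overfull point. By (7), $|U'|\le|O|/M^2$. Set

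$$V^*=(V\setminus S)\cup U\cup U'.$$

Every point of $S$ is more than $3\tau$ from every net point outside $U'$. Hence $v_u$ survives whenever $u\notin U\cup U'$, and $V^*$ has no defects.

Each net point accounts for at most $M^3+1$ centers of $V^*$, all within $3\tau$ of it. Since $R+6\tau\le\Delta-5$, (7) shows that $V^*$ is admissible. The bound on $|V\triangle V^*|$ is immediate.

With $D_u=\mathbb E[f_V(x)-f_{V^*}(x)\mid s\in C_u]$, we have

$$G(V)-G(V^*)\ge|S|-|U|-|U'|+\sum_u\frac{P(C_u)}wD_u.\tag{9}$$

*Step 2: covered cells.* The cells in $U'\setminus U$ contribute at least $-CM|U'|=-o(|S|)$ to the sum. For $u\notin U\cup U'$, the loss can increase only if a deleted center is at least as close to $x$ as $v_u$. Thus $D_u\ge-M\sum_{v\in S}p(u,v)$. By Lemma B.1, these cells also contribute at least $-o(|S|)$.

*Step 3: uncovered cells.* Fix $\kappa\in(\gamma/a,1/8)$, and let $k(u,v)=e^{-\kappa\|u-v\|^2}$. Let $u\in U$ and $s\in C_u$. Since $u\in V^*$, the loss decreases by at least $\tau$ whenever

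$$\|x-u\|^2+\tau\le\min\{M,\operatorname{dist}(x,V)^2\}.$$

The comparison with $M$ fails with probability at most $e^{-cM}$. For $v\in V$ at distance $r>\tau$ from $u$, the comparison with $\|x-v\|^2$ fails with probability at most

$$\exp\{-(r/2-4)^2/2\}\le e^{-c\tau^2}k(u,v),$$

because $\kappa<1/8$. Consequently,

$$D_u\ge\tau-2Me^{-cM}-2Me^{-c\tau^2}\sum_{v\in V}k(u,v).\tag{10}$$

*Step 4: counting close pairs.* For any fixed point, the elements of $V\cup\mathcal N$ farther than $R$ from it have total kernel weight at most $N^{\gamma-\kappa a+o(1)}\le1$. At most $M^4$ centers of $V\setminus S$ lie within $R$ of a net point. Hence

$$\sum_{U\times(V\setminus S)}k\le2M^4|U|.$$

A single uncovered point can be close to very many centers of $S$. We control their total effect by the positive definiteness of the Gaussian kernel. Together with (4) and (7), it gives

$$2\sum_{U\times S}k\le\sum_{U\times U}k+\sum_{S\times S}k\le M|U|+2M^4|S|.$$

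By (10) and (6), the uncovered cells contribute at least $c\tau|U|-o(\operatorname{def}(V))$ to (9). Altogether,

$$G(V)-G(V^*)\ge|S|+(c\tau-1)|U|-o(\operatorname{def}(V))\ge\tfrac12\operatorname{def}(V).\qquad∎$$

### B.2 Sampling error of a change

Let $\widehat G_t$ be the sum of the first two terms of (5), and put $\zeta=N^{-(1-\gamma)/3}$.

**Lemma B.3 (Local deviations).** With overwhelming probability, for every $t\in[T]$ and every admissible $V$,

$$\bigl|(\widehat G_t-G)(V)-(\widehat G_t-G)(V_{t-1})\bigr|\le\zeta\bigl\{|V\triangle V_{t-1}|+\operatorname{def}(V)+\operatorname{def}(V_{t-1})\bigr\}.$$

*Proof.* Condition on $V'=V_{t-1}$, which is independent of $B_t$. Put $j=|V\triangle V'|$, and let $b$ be the quantity in braces. We may assume $j\ge1$.

If $f_V(x)<f_{V'}(x)$, then a nearest center of $V$ lies in $V\setminus V'$. Separating covered from uncovered cells and applying Lemma B.1, this event has probability at most $Cw\{\operatorname{def}(V)+M^5j\}$. The same argument applies with $V$ and $V'$ exchanged. Since $|f_V-f_{V'}|\le M$, we get

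$$\mathbb E(f_V-f_{V'})^2\le CM^7wb.$$

By Bernstein's inequality, except with probability $2e^{-2Mj}$, the deviation in the lemma is at most

$$\frac Cw\Bigl(\sqrt{\frac{M^8wbj}N}+\frac{M^2j}N\Bigr)\le\zeta b.$$

Here we used $j\le b$ and $Nw=N^{1-\gamma+o(1)}$. For each $j$ there are at most $|\mathcal G|^j\le e^{Mj}$ sets $V$. A union bound over $V$, $j$, and $t$ gives a failure probability of at most $4Te^{-M}$. ∎

### B.3 Proof of Theorem 2

*Proof. Step 1: approximate optimality.* Work on the event of Lemma B.3. Put

$$\delta=\frac1{8T},\qquad j_t=|V_t\triangle V_{t-1}|,\qquad e_t=\operatorname{def}(V_t),\qquad b_t=j_t+e_t+e_{t-1}.$$

Compare $V_t$ with any admissible $V$ in (5), and apply Lemma B.3 to both. Since $|V\triangle V_{t-1}|\le|V\triangle V_t|+j_t$, we obtain

$$G(V_t)-G(V)\le(t\delta+\zeta)|V\triangle V_t|+\zeta\operatorname{def}(V)+2\zeta b_t.\tag{11}$$

*Step 2: contraction.* Take $V=V_t^*$ in (11). Lemma B.2 gives $e_t/2\le(1/4+2\zeta)e_t+2\zeta b_t$, and hence

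$$e_t\le10\zeta b_t.\tag{12}$$

For $t<T$, comparing $V_{t+1}$ with $V_t$ in round $t+1$ gives

$$G(V_t)-G(V_{t+1})\ge(t+1)\delta j_{t+1}-\zeta b_{t+1}.$$

Combine this with (11) at $V=V_{t+1}$. The terms $t\delta j_{t+1}$ cancel, leaving

$$\delta j_{t+1}\le2\zeta(b_t+b_{t+1}).\tag{13}$$

By (12) and (13), $b_{t+1}\le C\zeta(b_t+b_{t+1})$. Therefore $b_{t+1}\le N^{-(1-\gamma)/4}b_t$.

Since $b_1\le CM^4/w\le N$, the choice of $T$ gives $b_T<1$. As $b_T$ is an integer, $V_T$ has no defects. This proves (a).

*Step 3: labels.* With overwhelming probability, Lemma A.2 applies to both classifiers. Conditionally on its training fold, each then has error at most $N^{-I+o(1)}=o(1)$ on the other folds, up to a sign. Both classifiers are independent of $F_3$, so Hoeffding's inequality shows that their alignment fails with probability at most $e^{-cN}$.

This proves the upper bound in (b), and Theorem 1(a) supplies the lower bound. Finally, $\mathbb P\{\eta_N>0\}\le N\,\mathbb E\eta_N$, and $I>1$ when $a>8(1+\gamma)$. This proves (c). ∎

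## Appendix C. Proofs in Section 3.4

**Idea of the proof.** In Design II, the label of an entire cage depends on one bridge. Noise moves some observations from the wires to positions typical of the axis. The fluctuation of their number exceeds the number of observations from the bridge, so the bridge cannot be located.

*Proof of Theorem 3.* Theorem 1(b) covers $a<4\gamma$. Otherwise $4\gamma\le a<a_*(\gamma)$, which implies

$$1-\gamma+a/2-\sqrt{2a\gamma}=(\sqrt{a/2}-\sqrt\gamma)^2-(2\gamma-1)<0.\tag{14}$$

Use Design II with $\omega$ uniform among the balanced vectors in $\{\pm1\}^{2q}$. All these skeleton laws have the same mean, so centering applies the same translation to each, and we may undo it. By Lemma A.3, it suffices to bound their average mismatch. We also reveal the site $k_i$ of each signal, with $k_i=0$ on the backbones and the extra segment.

*Step 1: moving one bridge.* Consider any two sign vectors, balanced or not, that differ at one site. The densities $f,f'$ of one augmented, uncentered observation differ only at that site. Use local coordinates $(t,\xi)\in\mathbb R\times\mathbb R^q$, and omit the other coordinates, whose law is common.

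Let $w_0=N^{-\gamma+o(1)}$ be the mass of a segment of length $\ell$. Let $\psi_+$ and $\psi_-$ be the uniform densities on $[0,\ell]$ and $[-\ell,0]$, convolved with $\phi$. Then

$$|f-f'|=w_0|\psi_+-\psi_-|(t)\,\phi(\xi),\qquad f'\ge w_0(\psi_++\psi_-)(t)\sum_{j=1}^n\phi(\xi-hv_j).$$

Keeping only the largest term of the sum gives

$$\chi^2(f,f')\le2w_0\int\frac{\phi(\xi)^2}{\sum_j\phi(\xi-hv_j)}\,d\xi\le2w_0e^{h^2/2}\,\mathbb E\exp\Bigl(-h\max_j\langle z,v_j\rangle\Bigr).\tag{15}$$

*Step 2: the Gaussian maximum.* Slepian's inequality [20] says that raising the correlations of standard Gaussian variables stochastically lowers their maximum. Thus $\max_j\langle z,v_j\rangle$ stochastically dominates $\sqrt\varepsilon\,g_0+\sqrt{1-\varepsilon}\max_{j\ge1}g_j$, where the $g_j$ are independent standard Gaussians. The term $g_0$ contributes the factor $e^{\varepsilon h^2/2}=N^{o(1)}$ to (15).

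Put $h'=h\sqrt{1-\varepsilon}$. For fixed $\beta\in(0,1)$ and $r=\beta\sqrt{2\log n}$,

$$\mathbb Ee^{-h'\max_{j\ge1}g_j}\le e^{-h'r}+e^{h'^2/2}\,\mathbb P\{g_1\le r\}^{n-1}.$$

The last term decays faster than every power of $N$. Letting $\beta\uparrow1$, we conclude that

$$N\chi^2(f,f')\le N^{1-\gamma+a/2-\sqrt{2a\gamma}+o(1)}\le N^{-c},$$

by (14). Relative entropy is at most $\chi^2$, so Pinsker's inequality bounds the total variation between the two samples by $N^{-c/2}$. Changing the $2q=N^{o(1)}$ signs one at a time shows that all sign vectors give augmented samples within total variation $o(1)$ of one another.

*Step 3: the mismatch.* Apart from an expected fraction $o(1)$ of the observations, $y_i=\omega_{k_i}$. It therefore suffices to show that $\mathbb E|W|\to0$, where

$$W=\frac1N\sum_{i:k_i\ne0}\widehat y_i\,\omega_{k_i}.$$

By Step 2, we may assume, at a cost of $o(1)$, that $\omega$ is independent of the augmented sample. Its mean is zero, and its covariance matrix is at most $2I$. If $N_k$ counts the observations at site $k$, then

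$$\mathbb EW^2\le2\sum_{k=1}^{2q}\mathbb E(N_k/N)^2\le\frac1q+\frac2N\longrightarrow0.$$

Since $\eta_N=(1-|N^{-1}\sum_i\widehat y_iy_i|)/2$, the average mismatch tends to $1/2$ for every estimator. ∎

## Appendix D. Technical lemmas

For distinct points $c_1,\dots,c_n$, let $p_e(c)$ be the error probability of nearest-point decoding of a uniform index $j$ from $c_j+z$.

**Lemma D.1 (Moving codewords apart).** If $\|c_j-c_k\|\ge\|c'_j-c'_k\|$ for all $j,k$, then $p_e(c)\le p_e(c')$. The two configurations may lie in different dimensions.

*Proof.* With $X_j=\langle z,c_j\rangle$,

$$n(1-p_e(c))=\int\max_j\phi(x-c_j)\,dx=\mathbb E\max_je^{X_j-\operatorname{Var}(X_j)/2}.$$

Define $X'$ from $c'$, independently of $X$. For $t\in[0,1]$, put $X^t=\sqrt tX+\sqrt{1-t}X'$ and $Y_j=\exp\{X^t_j-\operatorname{Var}(X_j^t)/2\}$. Let $F(y)=(\sum_jy_j^r)^{1/r}$ with $r\ge2$, and let $H_{jk}=\mathbb E[Y_jY_k\,\partial_{jk}F(Y)]$.

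The off-diagonal entries of $H$ are nonpositive. Its rows sum to zero, because $F$ is homogeneous of degree one. Gaussian integration by parts gives

$$\frac d{dt}\mathbb EF(Y)=\frac12\sum_{j,k}\bigl(\langle c_j,c_k\rangle-\langle c'_j,c'_k\rangle\bigr)H_{jk}=-\frac14\sum_{j\ne k}\bigl(\|c_j-c_k\|^2-\|c'_j-c'_k\|^2\bigr)H_{jk}\ge0.$$

Integrate over $t$, and let $r\to\infty$. ∎

**Lemma D.2 (The regular simplex; see [13, Section 8.2]).** The function $\pi(n,D)$ is nondecreasing in $n$. If $n=N^{\gamma+o(1)}$ and $D^2=(a+o(1))\log N$, then $\pi(n,D)=N^{-I(a,\gamma)+o(1)}$. If $a<4\gamma$, then $\pi(n,D)\to1$.

*Proof.* Using the points $De_j/\sqrt2$,

$$\pi(n,D)=\mathbb P\Bigl\{\max_{2\le j\le n}g_j>g_1+D/\sqrt2\Bigr\}.$$

This gives the monotonicity. It also gives the last claim, since the maximum is $(1+o(1))\sqrt{2\log n}$ in probability.

Given $g_1+D/\sqrt2=t\sqrt{\log N}$, the probability is within a constant factor of $\min\{1,(n-1)\mathbb P(g_2>t\sqrt{\log N})\}$. Laplace's method gives the exponent

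$$\min_{t\ge0}\Bigl\{\tfrac12(t-\sqrt{a/2})^2+(t^2/2-\gamma)_+\Bigr\}.$$

In the three ranges of (3), the minimizer is $\sqrt{a/2}$, $\sqrt{2\gamma}$, and $\sqrt{a/8}$, respectively. The minimum is $I(a,\gamma)$. ∎
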